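# What Time Stamps and the Control Rule Are Worth in Estimating the Transition Density of a Controlled Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Rao and Honnappa bound the empirical Hellinger risk of a dyadic histogram estimator of a controlled transition density, uniformly over all control rules. Their estimator uses neither the order of the transitions nor the rule that chose the controls. We show that each omission can cost uniform consistency. Consider a two-state chain with two known regimes, separated in unknown order by one arbitrarily precise cut in the control. Every estimator based on the unordered transitions has worst-case risk bounded away from zero, although these form a sufficient statistic under each fixed rule. With the order, the minimax risk is of exact order $n^{-1/2}$. In a four-state model the ordered trajectory is not enough either, while knowing the rule gives exact order $n^{-1/2}$. These gains are extremal: in any countable, fully connected, finite-state model where the unordered risk does not vanish, the known-rule risk is at least of order $n^{-1/2}$. For two known regimes, $2\le k\le n$ cuts and time stamps of resolution $b$, the minimax risk is $\min\{1,\sqrt{k/n}+kb/n\}$ up to constants and a factor $\sqrt{\log(en/k)}$.

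## 1 Introduction

In a **controlled Markov chain (CMC)** $\{(X_i,a_i)\}$, the control $a_i$ is chosen from the past by some rule, and the next state is drawn from a transition density $s(X_i,a_i,\cdot)$. Write $Z_i=(X_i,a_i,X_{i+1})$ for the $i$-th **transition**. We estimate $s$ from $Z_0,\dots,Z_{n-1}$ and measure the error by the empirical Hellinger distance $\mathcal H$, which only involves the visited state–control pairs.

Building on Baraud [3] and Sart [16], Banerjee, Rao and Honnappa [2, Theorem 1] give an estimator satisfying

$$
\mathbb E\,\mathcal H^2(s,\hat s)\le C\inf_m\Big\{\mathbb E\,\mathcal H^2(s,V_m)+\frac{|m|\log n}{n}\Big\}. \tag{1.1}
$$

Here $m$ runs over dyadic partitions, and $V_m$ consists of the nonnegative step functions on $m$. The bound holds for every control rule, including that of a physician who already knows how the patient responds to each dose. Bhattacharyya, Chakrabarty and Banerjee [6] extend the method to countable weighted families.

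These estimators, like least squares and maximum likelihood, are built from sums of functions of single transitions. They do not change if the data are shuffled, and they never consult the control rule. This looks harmless. Under a fixed rule the likelihood is proportional to $\prod_i s(Z_i)$, so the rule cancels and the unordered transitions are sufficient. We ask how far one can improve on this whole class of estimators by using the discarded information.

Several related phenomena are known. Uniform martingale laws of large numbers fail for thresholds [13], because bisection can sort the noise; see also [5]. This defeats the usual analysis, but is not itself a lower bound for estimation. Robins and Ritov [15] show that known sampling probabilities can be essential for estimating a population mean, and Ma et al. [12] compare known and unknown logging policies in off-policy evaluation. Their targets require extrapolating beyond the observed covariates or actions, whereas $\mathcal H$ does not.

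The closest work on order is by Zhou, Rong and Lin [17]. They estimate the average probability that an adaptive sampler assigned to a set. For paths in a tree, and subject to consistency on i.i.d. data, their limiting worst-case error is $1/2$ with order and $1$ without. Our target is the transition density. We impose no side condition, and our separations are between risks that vanish and risks that do not.

**Technical Contributions.** The orders of the minimax risks in our two main examples are as follows.

| Model | Unordered transitions | Ordered trajectory | Rule known |
|---|---|---|---|
| One free cut, two known regimes | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Four-state search model | $1$ | $1$ | $n^{-1/2}$ |

1. **Question of order.** Theorem 1 gives the first row. Its lower bound must hide the order from an estimator that sees the exact controls and both endpoints of each transition. Theorem 4 treats several cuts and coarse time stamps.
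2. **Question of the rule.** Theorem 2 gives the second row. Theorem 3 shows that, for countable fully connected finite-state models, no row can begin with $1$ and end with a rate faster than $n^{-1/2}$.

None of this contradicts (1.1), since our examples need dyadic partitions of unbounded size.

### 1.1 Notation

The state space $\chi$ is finite and carries counting measure. The control space is $\mathbb I$. The initial state $X_0$ is fixed and known, and $n\ge2$. A **rule** $\pi$ specifies the conditional law of each $a_i$ given $(X_0,a_0,\dots,X_i)$. A quantity indexed by $i$ is **predictable** if it is a function of $(X_0,a_0,\dots,X_i,a_i)$.

A **model** $\mathcal S$ is a countable set of transition densities. It is **fully connected** if all its members are bounded below by a common $\varepsilon_0>0$. Estimators may be randomized and may take any nonnegative function as their value. The loss is

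$$
\mathcal H^2(s,t)=\frac1{2n}\sum_{i<n}\sum_{y\in\chi}\Big(\sqrt{s(X_i,a_i,y)}-\sqrt{t(X_i,a_i,y)}\Big)^2 .
$$

It satisfies

$$
\mathcal H^2(s,t)\le 2\mathcal H^2(s,\hat s)+2\mathcal H^2(t,\hat s). \tag{1.2}
$$

For probability vectors we write $h^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. The positive constants $c,C$ may vary between occurrences, and are universal unless stated otherwise.

## 2 Risk Bounds With and Without the Order of the Transitions

**Definitions.** Divide $\{0,\dots,n-1\}$ into consecutive batches of length $b$, the last possibly shorter. An estimator has **resolution** $b$ if it sees, for each batch, only the multiset of its transitions. Resolution $1$ gives the full trajectory. An estimator of resolution $n$ is **order-blind**. The estimator of [2] is order-blind whenever its ties are broken without reference to time. Put

$$
R_{n,b}(\mathcal S)=\inf_{\hat s\text{ of resolution }b}\ \sup_\pi\sup_{s\in\mathcal S}\mathbb E_{s,\pi}\mathcal H^2(s,\hat s),
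\qquad
R_n^\star(\mathcal S)=\sup_\pi\ \inf_{\hat s}\ \sup_{s\in\mathcal S}\mathbb E_{s,\pi}\mathcal H^2(s,\hat s).
$$

In $R_n^\star$ the estimator sees the trajectory and may depend on $\pi$. Thus $R_n^\star\le R_{n,1}\le R_{n,b}\le R_{n,n}\le1$.

For our first example let $\chi=\{-1,1\}$ and $\mathbb I=[0,1]$. Let $\mathcal F_k$ consist of the right-continuous functions $f:[0,1]\to\{-1,1\}$ with at most $k$ jumps, all at dyadic rationals in $(0,1)$. Define

$$
s_f(x,a,y)=\frac12+\frac{y f(a)}4,\qquad \mathcal C_k=\{s_f:f\in\mathcal F_k\}.
$$

We write $f_{\sigma,\theta}$ for the function equal to $-\sigma$ on $[0,\theta)$ and to $\sigma$ on $[\theta,1]$. If $D(f,f')$ counts the times $i<n$ with $f(a_i)\ne f'(a_i)$, then

$$
\mathcal H^2(s_f,s_{f'})=h_0D(f,f')/n,\qquad h_0=1-\sqrt3/2. \tag{2.1}
$$

**Theorem 1.** *For all $n\ge2$,*

$$
R_{n,n}(\mathcal C_1)\ge c
\qquad\text{and}\qquad
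\frac c{\sqrt n}\le R_n^\star(\mathcal C_1)\le R_{n,1}(\mathcal C_1)\le\frac C{\sqrt n}.
$$

*Moreover, $R_{n,n}(\mathcal C_1)\ge1/160$ for all sufficiently large $n$.*

Sufficiency is not violated. Under each fixed rule, the order can be resampled given the unordered transitions, but the resampling law depends on the rule.

### 2.1 Proof of Theorem 1

**Part I (order-blind estimators).** The bounds on $R_{n,n}$ follow from the next proposition, proved in Section A.1.

**Proposition 1.** *For each $n$ there is a finitely supported prior on pairs $(f,\pi)$, with $f\in\mathcal F_1$, under which every order-blind estimator has Bayes risk at least $c$ from either initial state. For large $n$ the Bayes risk is at least $1/160$.*

**Part II (a known rule).** We state this step in the generality needed later. Let $P$ be a stochastic matrix with positive entries on a finite $\chi$. Suppose its rows equal a vector $p$ on a nonempty set $\chi^*\subseteq\chi$, and let $q\ne p$ be a positive probability vector. For $u\in[0,1]$ and $a\in(0,1)$, set

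$$
t_u(x,a,\cdot)=\begin{cases}q,& x\in\chi^*\text{ and }a\ge u,\\ P(x,\cdot),&\text{otherwise.}\end{cases}
$$

Define

$$
F_i(u)=\int_u^1\prod_{j<i}\frac{t_v(Z_j)}{t_1(Z_j)}\,dv,\qquad L_i=F_i(0).
$$

For $0<\epsilon\le1/2$, the **$\epsilon$-quantile rule** plays the unique $a_i\in(0,1)$ with $F_i(a_i)=(1-\epsilon)L_i$. This is Horstein's bisection scheme [9], with the posterior median replaced by a quantile. The rule is deterministic and does not depend on $u$. Up to time $n$ it can use only finitely many controls.

For a state path $\omega$, let $\mathbb P_u(\omega)$ be its probability under $t_u$, and let $\bar{\mathbb P}=\int_0^1\mathbb P_u\,du$. Put

$$
B_n=\sum_\omega\min\{\mathbb P_1(\omega),\bar{\mathbb P}(\omega)\}\int_0^1\mathcal H^2(t_u,t_1)(\omega)\,\frac{\mathbb P_u(\omega)}{\bar{\mathbb P}(\omega)}\,du. \tag{2.2}
$$

Give $u$ the prior $\frac12\delta_1+\frac12\mathrm{Unif}[0,1]$. By (1.2), every estimator has Bayes risk at least $B_n/4$. Section A.2 proves the following.

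**Proposition 2.** *With $\epsilon=1/(2\sqrt n)$, we have $B_n\ge c/\sqrt n$ for every $n\ge2$ and every initial state. Here $c>0$ depends only on $P$, $q$ and $\chi^*$.*

Take $\chi^*=\chi=\{-1,1\}$, and let $p$ and $q$ be the regimes $f=-1$ and $f=1$. Replace $u$ by a dyadic rational in the same gap between the finitely many possible controls. This changes neither the laws nor the losses, and it places the prior on $\mathcal C_1$. Hence $R_n^\star(\mathcal C_1)\ge c/\sqrt n$.

**Part III (an estimator that uses the order).** Let $\xi_i^f=2X_{i+1}-f(a_i)$. Under $s_f$ and any rule, these are martingale differences with conditional range $4$. For predictable weights $|w_i|\le1$, a sum of $m$ terms $w_i\xi_i^f$ therefore satisfies

$$
\mathbb P\Big(\Big|\sum w_i\xi_i^f\Big|>x\Big)\le2e^{-x^2/(8m)}. \tag{2.3}
$$

Let $\Lambda(f)$ be the least $\lambda\ge0$ for which all the following hold:

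$$
\begin{aligned}
&\text{(a)}\quad \Big|\sum_{i<n}\xi_i^f\Big|\le\lambda\sqrt n;\\
&\text{(b)}\quad \Big|\sum_{i<j}f(a_i)\xi_i^f\Big|\le\lambda+j/2\quad(1\le j\le n);\\
&\text{(c)}\quad \Big|\sum_{j<i<n}\operatorname{sgn}(a_i-a_j)\xi_i^f\Big|\le(\lambda+j)\sqrt n\quad(0\le j<n).
\end{aligned}
$$

For the true $f$ and $\lambda\ge1$, (2.3) gives

$$
\mathbb P(\Lambda(f)>\lambda)\le2e^{-\lambda^2/8}+2\sum_{j\ge1}e^{-\lambda/8-j/32}+2\sum_{j\ge0}e^{-(\lambda+j)^2/8}\le Ce^{-\lambda/8}.
$$

Thus $\mathbb E\Lambda(f)\le C$. Let $\hat f$ minimize $\Lambda$ over $\mathcal F_1$. A minimizer exists because $\Lambda$ takes finitely many values on a given sample. We claim that

$$
\max\{\Lambda(f),\Lambda(f')\}\le\lambda\quad\Longrightarrow\quad D(f,f')\le5\lambda\sqrt n. \tag{2.4}
$$

*Case I: $f\ge f'$ or $f\le f'$.* Then $2D(f,f')=|\sum_i(\xi_i^f-\xi_i^{f'})|$, and (a) suffices.

*Case II: $f$ and $f'$ are incomparable.* After swapping them if necessary, $f=f_{1,\theta}$ and $f'=f_{-1,\theta'}$. They agree on the half-open interval $J$ between the cuts. Their difference is $-2$ to its left and $2$ to its right. Let $\tau$ be the first time a control lies in $J$, or $n$ if none does.

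For $i<\tau$ we have $f(a_i)\xi_i^f+f'(a_i)\xi_i^{f'}=-2$. So (b) gives $2\tau\le2\lambda+\tau$, that is, $\tau\le2\lambda$. If $\tau=n$, we are done. Otherwise (c) gives

$$
2\big(D(f,f')-\tau\big)=\sum_{\tau<i<n}\operatorname{sgn}(a_i-a_\tau)(\xi_i^{f'}-\xi_i^f)\le2(\lambda+\tau)\sqrt n.
$$

This proves (2.4). Applying it to the true $f$ and $\hat f$, and using (2.1), we get $\mathbb E\mathcal H^2(s_f,s_{\hat f})\le C/\sqrt n$. ∎

**Remark 1.** The order-blind lower bound needs very fine cuts. If the cut is a multiple of $2^{-\ell}$, an order-blind estimator attains $C\sqrt{\log(2\ell)/n}$.

To see this, give a candidate with cut $\theta$ the weight functions $1$ and $f_{1,v}$, where $v$ runs over the upward and downward roundings of $\theta$ at depths $1,\dots,\ell$. Constant candidates get only the weight $1$. Minimize $\max_w|\sum_iw(a_i)\xi_i^f|$. The dyadic rational of least depth in the closed interval between two cuts is a rounding of both. Hence any two candidates share a weight $w$ with $|\sum_iw(a_i)(f-f')(a_i)|=2D(f,f')$, and (2.3) gives the bound.

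## 3 Risk Bounds When the Control Rule Is Known

### 3.1 A Model in Which the Trajectory Is Not Enough

Let $\chi=\{-1,1\}^2$, and write states as $y=(y',y'')$. The controls are the half-open dyadic subintervals $I$ of $[0,1)$. For a dyadic rational $\theta\in[0,1)$, let $\phi_\theta(I)=1$ if $\theta$ is at least the midpoint of $I$, and $\phi_\theta(I)=-1$ otherwise. Let $g_\theta(I)=\mathbf 1\{\theta\notin I\}$. The **search model** $\mathcal T$ consists of

$$
s_\theta(x,I,y)=\frac14\Big(1+\frac{y'\phi_\theta(I)}2\Big)\Big(1+\frac{y''g_\theta(I)}2\Big)
\qquad\text{and}\qquad s_\circ\equiv\frac14 .
$$

The next state reports, with noise, which side of the midpoint a target lies on and whether the interval missed it. Under $s_\circ$ there is no target. The model is fully connected with $\varepsilon_0=1/16$.

**Theorem 2.** *For all $n\ge2$,*

$$
R_{n,1}(\mathcal T)\ge\frac1{120}
\qquad\text{and}\qquad
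\frac c{\sqrt n}\le R_n^\star(\mathcal T)\le\frac C{\sqrt n}.
$$

The proof is in Section A.3. A controller who knows $\theta$ can descend towards it while the reports look like pure noise. Under a rule that is common to all $\theta$, however, at least one of any two consecutive steps helps to detect the target, whatever the prior on $\theta$.

**Remark 2.** The first bound can be realized with deterministic rules. It therefore survives if the log records the probability given to each chosen control, since that probability is always one.

### 3.2 No Larger Gain Is Possible

Both examples improve a constant risk to $n^{-1/2}$. The next theorem explains why they stop there.

**Theorem 3.** *Let $\mathcal S$ be a countable, fully connected model on a finite state space. At least one of the following holds.*

1. *$R_{n,n}(\mathcal S)\to0$.*
2. *There is $c_{\mathcal S}>0$ such that $R_n^\star(\mathcal S)\ge c_{\mathcal S}/\sqrt n$ for all $n\ge2$.*

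*If the members of $\mathcal S$ take their values in a common finite set, the first alternative can be replaced by $R_{n,n}(\mathcal S)=O(\log n/n)$.*

So for such a finite-valued model, either an order-blind estimator attains $\log n/n$, or even an estimator that knows the rule cannot beat $n^{-1/2}$. The proof, in Section A.4, combines Proposition 2 with standard combinatorics from online learning.

## 4 Applications

### 4.1 Oracle Inequalities over Free Cuts

Each member of $\mathcal C_1$ is constant on four cells, formed by two control intervals and two next states. One might hope to extend (1.1) to such partitions by enlarging the penalty to $n^{-1/2}$. Once the regimes may be misspecified, no vanishing penalty is enough.

**Corollary 1.** *For every $A\ge1$ and $n\ge2$ there is a deterministic rule with the following property. Suppose an estimator, which may know the rule, satisfies*

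$$
\mathbb E\mathcal H^2(s,\hat s)\le A\inf_{t\in\mathcal C_1}\mathbb E\mathcal H^2(s,t)+r
$$

*for every transition density $s$ with states $\{-1,1\}$ and controls $[0,1]$. Then $r\ge c/A$.*

*Proof.* Use the $\epsilon$-quantile rule for $\mathcal C_1$. When $u$ is uniform, the event $u\le a_i$ has conditional probability $\epsilon$ given the past. Hence $\bar{\mathbb P}$ is exactly the law generated by the constant kernel $s^\epsilon=(1-\epsilon)p+\epsilon q$. We have

$$
\mathcal H^2(s^\epsilon,t_1)\le C\epsilon^2,\qquad
\int_0^1\mathbb E_u\mathcal H^2(t_u,s^\epsilon)\,du\ge\epsilon\,h^2\big(q,(1-\epsilon)p+\epsilon q\big)\ge c\epsilon .
$$

By (1.2), $c\epsilon\le2CA\epsilon^2+4r$. Take $\epsilon$ to be a small multiple of $1/A$. ∎

### 4.2 Logs with Coarse Time Stamps

**Theorem 4.** *For $2\le k\le n$ and $1\le b\le n$,*

$$
c\min\Big\{1,\sqrt{\frac kn}+\frac{kb}n\Big\}\le R_{n,b}(\mathcal C_k)\le C\Big(\sqrt{\frac{k\log(en/k)}n}+\frac{kb}n\Big).
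$$

*Moreover, $R_n^\star(\mathcal C_k)\ge c\sqrt{k/n}$.*

The proof is in Section A.5. In this range, uniform consistency is possible exactly when $kb=o(n)$. The two bounds match up to constants when $\sqrt{(n/k)\log(en/k)}\le b\le n/k$.

## 5 Conclusions

When nothing is assumed about the controls, reducing the data to the likelihood can destroy uniform consistency. In our examples the order of the transitions, or the rule itself, restores it at the rate $n^{-1/2}$. No countable fully connected finite-state model allows a faster rescue.

Three questions remain open here. We do not know whether the logarithm in Theorem 4 is needed. Proposition 1 uses cuts whose depth is a tower function of $n$, while Remark 1 shows only that exponential depth is necessary. Finally, the known-rule estimator in Theorem 2 uses a minimax test, for which we give no efficient algorithm.

## A Proofs

### A.1 Proof of Proposition 1

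For each $\sigma=\pm1$ we construct a random cut $\theta$ and a rule to be used with $f=f_{\sigma,\theta}$. We then couple the two experiments so that their multisets of transitions often coincide.

**Step I: the relative positions of the controls.** Keep an increasing list consisting of $\theta$ and the past controls. Divide it into three consecutive segments $\mathsf L<\mathsf M<\mathsf R$. Initially $\mathsf M=\{\theta\}$ and the other two are empty.

At time $i$, independently of the past, choose with probability $1/4$ the side of $\theta$ on which $f=-1$. Otherwise choose the opposite side. Insert $a_i$ immediately next to $\mathsf M$ on the chosen side. If $X_{i+1}=1$, the new point joins $\mathsf M$. If not, it joins the outer segment on its side. Let $T_i$ name the segment it joins.

The law of $X_{i+1}$ depends only on the chosen side, so the whole scheme can be generated before any numerical values are assigned. The pairs (side, $X_{i+1}$) are i.i.d. with these probabilities:

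| | left, $-1$ | left, $+1$ | right, $+1$ | right, $-1$ |
|---|---|---|---|---|
| $\sigma=1$ | $3/16$ | $1/16$ | $9/16$ | $3/16$ |
| $\sigma=-1$ | $3/16$ | $9/16$ | $1/16$ | $3/16$ |

For both signs, therefore, the $T_i$ are i.i.d. on $(\mathsf L,\mathsf M,\mathsf R)$ with probabilities $(3/16,5/8,3/16)$.

**Step II: coupling the states.** Let $W$ list the pairs $(X_i,X_{i+1})$ in increasing order of $a_i$. Suppose that the word $T=(T_0,\dots,T_{n-1})$ has $m$ letters $\mathsf M$, forming $r$ maximal runs. Let $G$ record $m$ together with the word obtained by collapsing each such run to one letter. The law of $G$ does not depend on $\sigma$.

The segment $\mathsf L$ is in chronological order, and $\mathsf R$ is in reverse chronological order. For $i\ge1$, we have $X_i=1$ exactly when $T_{i-1}=\mathsf M$. Hence the $\mathsf L$- and $\mathsf R$-parts of $W$ are functions of $G$, and these functions do not depend on $\sigma$.

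In the $\mathsf M$-part every second coordinate is $1$. Let $u_1,\dots,u_m$ be the first coordinates in chronological order. Then $u_1$ is determined by $G$ and $X_0$. For $j\ge2$, we have $u_j=-1$ exactly when the $j$-th letter $\mathsf M$ starts a run. Given $G$, all compositions of $m$ into $r$ run lengths are equally likely. So $(u_2,\dots,u_m)$ is uniform among the sign strings with $r-1$ minus signs.

The order in which the $u_j$ appear in $W$ is determined by the sides chosen at the $\mathsf M$-steps. Given $G$, these sides are independent of $(u_j)$. Conditionally on $G$ and these sides, the $\mathsf M$-part is therefore uniform on a set $A_j$, with $j$ determined by the sides. Here $A_j$ consists of the rearrangements of $(u_1,\dots,u_m)$ having the symbol $u_1$ in position $j$. These sets have equal size, and for $m\ge2$,

$$
\frac{|A_j\cap A_{j'}|}{|A_j|}\ge\frac{\min\{r-1,\ m-r\}}{m-1}.
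$$

Since $m/n\to5/8$ and $r/n\to15/64$ in probability, the right side tends to $3/8$ in probability.

Now draw a common $G$, draw the sides separately for the two signs, and couple the $\mathsf M$-parts maximally. This couples the two schemes so that their words $W$ agree with probability at least $3/8-o(1)$.

**Step III: assigning numerical values.** Ordinary bisection would reveal the order through the sizes of the gaps. We use the following result instead.

**Lemma 3** (Gravin, Sun and Tang [7, Lemma 2.4]). *For every $n$ and $\eta>0$ there are bounded positive integer random variables $Y_1<\dots<Y_{n+1}$ such that any two subsequences of equal length have laws within $\eta$ in total variation.*

Take $\eta=(n+1)^{-2}$, and divide by a power of two so that all $Y_j$ lie in $(0,1)$. Let $\mu_t$ be the law of $(Y_1,\dots,Y_t)$. Draw $\theta$ from $\mu_1$.

Suppose the current list is $v$, of length $t-1$, and the scheme asks for a new point of rank $j$. Draw it from the conditional law of $Y_j$, given that $(Y_1,\dots,Y_t)$ with its $j$-th entry removed equals $v$. If that event has probability zero, use the midpoint of the required gap in $(0,1)$. Given $(\sigma,\theta)$, this uses only the past and fresh randomness, so it defines a rule.

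This insertion sends the law of the shortened tuple, which is within $\eta$ of $\mu_{t-1}$, exactly to $\mu_t$. Markov kernels contract total variation. By induction, conditionally on the entire scheme of Step I, the final list is within $n\eta$ of $\mu_{n+1}$.

The scheme determines the rank of $\theta$. After deleting $\theta$, the sorted controls thus have conditional law within $(n+1)\eta$ of $\mu_n$. This holds for every realization of the scheme and for both signs. We can therefore extend the coupling so that the two sets of controls agree with conditional probability at least $1-2/(n+1)$.

**Step IV: the loss.** The sorted controls and $W$ determine the multiset of transitions. The two multisets therefore agree with probability at least $3/8-o(1)$.

With probability tending to one, each experiment has $(1/4+o(1))n$ controls at which $f=-1$. They are the smallest controls when $\sigma=1$ and the largest when $\sigma=-1$. On the intersection of these events, the two functions disagree at $(1/2+o(1))n$ controls. An order-blind estimator, given the same random seed, returns the same answer in both experiments.

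With $\sigma$ uniform, (1.2) and (2.1) bound its Bayes risk below by

$$
\frac14\cdot\frac38\cdot\frac{h_0}2-o(1)=\frac{3h_0}{64}-o(1).
$$

Since $3h_0/64>1/160$, this settles large $n$. For the finitely many other $n$, use a constant control and the two functions $f\equiv\pm1$. Their path laws overlap by at least $2^{-n}$, so the Bayes risk is at least $2^{-n-2}h_0$. ∎

### A.2 Proof of Proposition 2

Put

$$
\zeta_i=\mathbf 1\{X_i\in\chi^*\}\Big(\frac{q(X_{i+1})}{p(X_{i+1})}-1\Big),\qquad
\kappa=\max_y\Big|\frac{q(y)}{p(y)}-1\Big|.
$$

Step $i$ multiplies the integrand of $F_i$ by $1+\zeta_i\mathbf 1\{v\le a_i\}$. By the choice of $a_i$,

$$
L_n=\frac{\bar{\mathbb P}}{\mathbb P_1}=\prod_{i<n}(1+\epsilon\zeta_i).
$$

Under $\mathbb P_1$ the states form an ergodic Markov chain with matrix $P$. The $\zeta_i$ are bounded martingale differences, and $n^{-1}\sum\zeta_i^2$ converges to a constant $\gamma>0$. By the martingale central limit theorem, $\log L_n$ converges in law to $N(-\gamma/8,\gamma/4)$. In particular, $\mathbb P_1(L_n\ge4)$ has a positive limit.

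Let $N(u)$ count the times $i<n$ with $X_i\in\chi^*$ and $a_i\ge u$. Then $\mathcal H^2(t_u,t_1)=h^2(p,q)N(u)/n$. At an uncounted time, $F_{i+1}(u)=F_i(u)$. At a counted time, $F_i(u)\ge(1-\epsilon)L_i\ge L_i/2$, so

$$
F_{i+1}(u)\le F_i(u)+\kappa\epsilon L_i\le(1+2\kappa\epsilon)F_i(u).
$$

Since $F_0(u)\le1$, every path satisfies $F_n(u)\le\exp(\kappa N(u)/\sqrt n)$.

Under the uniform prior, the posterior mass of $[u,1]$ is $F_n(u)/L_n$. If $L_n\ge4$, every $u$ below the posterior median has $F_n(u)\ge2$, and hence $N(u)\ge\sqrt n\log2/\kappa$. On this event the minimum in (2.2) equals $\mathbb P_1$. Therefore

$$
B_n\ge\mathbb P_1(L_n\ge4)\,\frac{h^2(p,q)\log2}{2\kappa\sqrt n}.
$$

This proves the claim for large $n$. All state paths have positive probability, so $B_n>0$ for each $n\ge2$. Decreasing the constant covers the remaining $n$ and all initial states. ∎

### A.3 Proof of Theorem 2

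**Step I: an unknown rule.** In the first experiment, draw $\theta$ uniformly from $\{j2^{-n}:0\le j<2^n\}$ and use $s_\theta$. Let $a_i$ be the dyadic interval of length $2^{-i}$ containing $\theta$. The signs $\omega_i=\phi_\theta(a_i)$ are i.i.d. and fair. Each $X'_{i+1}$ independently equals $\omega_i$ with probability $3/4$, and the $X''_{i+1}$ are independent fair signs.

In the second experiment, use $s_\circ$ and start with $a_0=[0,1)$. After seeing $X_{i+1}$, set $\omega_i=X'_{i+1}$ with probability $3/4$, and $\omega_i=-X'_{i+1}$ otherwise. Let $a_{i+1}$ be the right half of $a_i$ if $\omega_i=1$, and the left half otherwise. Drawing the coins in advance makes this a mixture of deterministic rules.

The triples $(\omega_i,X'_{i+1},X''_{i+1})$ have the same joint law in both experiments. Hence so do the trajectories. In the first experiment,

$$
\mathcal H^2(s_\theta,s_\circ)=1-\sqrt{3/8}-\sqrt{1/8}>\frac1{30}.
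$$

By (1.2), the two risks average at least $1/120$. Since $R_{n,n}\ge R_{n,1}$, Theorem 3 now also gives $R_n^\star(\mathcal T)\ge c/\sqrt n$.

**Step II: locating a target that is present.** Put $\psi_\theta=\phi_\theta(1+g_\theta)$. For each $I$, the value $\psi_\theta(I)\in\{-2,-1,1,2\}$ determines $s_\theta(x,I,\cdot)$, and it is nondecreasing in $\theta$. Under $s_\theta$, the variable $U_i=2X'_{i+1}+4X'_{i+1}X''_{i+1}$ has conditional mean $\psi_\theta(a_i)$, and $|U_i|\le6$.

Let $\hat\theta$ minimize $|\sum_i(U_i-\psi_\vartheta(a_i))|$ over $\vartheta$. By monotonicity,

$$
\#\{i:\psi_{\hat\theta}(a_i)\ne\psi_\theta(a_i)\}\le\Big|\sum_i(\psi_{\hat\theta}-\psi_\theta)(a_i)\Big|\le2\Big|\sum_i(U_i-\psi_\theta(a_i))\Big|.
$$

Consequently $\mathbb E\mathcal H^2(s_\theta,s_{\hat\theta})\le12/\sqrt n$.

**Step III: detecting the target.** Fix a rule $\pi$ and a finitely supported prior $\Pi$ on $\theta$. Let $\Pi_i(\theta)\propto\Pi(\theta)\prod_{j<i}s_\theta(Z_j)$. Call step $i$ *informative* if

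$$
\Big|\sum_\theta\Pi_i(\theta)\phi_\theta(a_i)\Big|\ge\frac1{20}
\quad\text{or}\quad
\sum_\theta\Pi_i(\theta)g_\theta(a_i)\ge\frac1{20}.
$$

We claim that, on every trajectory, at least one of any two consecutive steps is informative.

Suppose step $i$ is not. Let $\alpha,\beta,\gamma$ be the $\Pi_i$-masses of the left half of $a_i$, its right half, and its complement. Then $\gamma<0.05$ and $|\alpha-\beta|<0.1$, so $\alpha,\beta>0.425$.

Before normalization, the update by $4s_\theta(Z_i)$ multiplies one half by $3/2$, the other by $1/2$, and the complement by at most $9/4$. The normalizing constant is at most

$$
1+\tfrac12|\alpha-\beta|+\tfrac54\gamma<\tfrac98 .
$$

Under $\Pi_{i+1}$, both halves of $a_i$ thus have mass above $0.18$, and one has mass above $0.56$.

If $a_{i+1}\supseteq a_i$, then $\theta\mapsto\phi_\theta(a_{i+1})$ is constant on the heavier half. Its posterior mean therefore exceeds $0.12$ in absolute value. Otherwise the dyadic interval $a_{i+1}$ is disjoint from one half of $a_i$, so the posterior mean of $g_\theta(a_{i+1})$ exceeds $0.18$. This proves the claim.

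Because the rule is common to all hypotheses, the likelihood ratio of the $\Pi$-mixture against $s_\circ$ is

$$
L=\prod_{i<n}4m_i(X_{i+1}),\qquad m_i=\sum_\theta\Pi_i(\theta)s_\theta(X_i,a_i,\cdot).
$$

At an informative step, one coordinate has mean at least $1/40$ in absolute value under $m_i$. Then $m_i$ is at total variation distance at least $1/80$ from the uniform law. Its affinity $\rho_i=\sum_y\sqrt{m_i(y)/4}$ is therefore at most $\rho:=1-1/12800$. At every step $\rho_i\le1$. Under $s_\circ$, the variable $\sqrt L/\prod_i\rho_i$ has mean one, so

$$
\mathbb E_\circ\min\{1,L\}\le\mathbb E_\circ\sqrt L\le\rho^{\lfloor n/2\rfloor}.
$$

We now use the minimax theorem for tests [11, Chapter 16]. For a law $\mathbb P$ and a dominated family $\mathcal Q$, it states that

$$
\inf_{0\le\varphi\le1}\sup_{\mathbb Q\in\mathcal Q}\{\mathbb P\varphi+\mathbb Q(1-\varphi)\}=\sup_{\mathbb Q\in\operatorname{conv}\mathcal Q}\int\min\{d\mathbb P,d\mathbb Q\}.
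$$

Here the laws $\mathbb P_{s_\theta,\pi}$ are dominated by $\mathbb P_{s_\circ,\pi}$. As $\Pi$ was arbitrary, some test depending on $\pi$ has all its error probabilities at most $2\rho^{\lfloor n/2\rfloor}$.

Return $s_\circ$ if this test accepts $s_\circ$, and $s_{\hat\theta}$ otherwise. The risk is at most $12/\sqrt n+2\rho^{\lfloor n/2\rfloor}\le C/\sqrt n$. ∎

### A.4 Proof of Theorem 3

For $V\subseteq\mathcal S$ and $0<\delta<1$, consider complete binary trees labelled as follows. Each internal node carries a point $z\in\chi\times\mathbb I\times\chi$ and a number $w$. Each leaf carries a member of $V$. At every internal node, the leaves to its left satisfy $s(z)\le w$, and those to its right satisfy $s(z)\ge w+\delta$.

Let $\dim_\delta V$ be the supremum of the depths of such trees. This is the sequential fat-shattering dimension [13].

**Case I: $d=\dim_\delta\mathcal S$ is finite for every $\delta$.** We use the expert construction of [4, 14]. Divide $[0,1]$ into at most $2/\delta$ bins $[j\delta,(j+1)\delta)$. A forecaster reads points $z_1,\dots,z_M$ in order and maintains a set $V$, initially $\mathcal S$. It is specified by a list of at most $d$ pairs (time, bin).

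At time $t$, let $V_j$ consist of the $s\in V$ for which $s(z_t)$ lies in bin $j$. If $(t,j)$ is listed, the forecaster outputs $j\delta$ and replaces $V$ by $V_j$. Otherwise, the indices $j$ with $V_j\neq\emptyset$ and $\dim_\delta V_j=\dim_\delta V$ lie within some adjacent pair, since two nonadjacent ones would yield a deeper tree. The forecaster outputs the common endpoint of that pair of bins, clipped to $[0,1]$.

Given $s$ and a sequence of points, list the successive times at which restricting to the bin of $s$ lowers the dimension. There are at most $d$ such times, and the resulting forecaster is always within $\delta$ of $s$.

At time $i$, feed in the points $(X_i,a_i,y)$ for $y\in\chi$. This gives at most $K=(1+2n|\chi|/\delta)^d$ predictable vector sequences $e=(e_i)$. On each trajectory, every member of $\mathcal S$ is uniformly within $\delta$ of one of them.

Let $\hat s\in\mathcal S$ minimize $\sum_i\|\mathbf 1_{X_{i+1}}-t(X_i,a_i,\cdot)\|_2^2$ over $t\in\mathcal S$ to within $1$. This estimator is order-blind. Write $s_i=s(X_i,a_i,\cdot)$, and similarly $\hat s_i$. Define

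$$
Q(\Delta)=\sum_i\big(4\langle\mathbf 1_{X_{i+1}}-s_i,\Delta_i\rangle-\|\Delta_i\|_2^2\big).
$$

The definition of $\hat s$ gives $\sum_i\|\hat s_i-s_i\|_2^2\le Q(\hat s-s)+2$.

For predictable $\Delta$, the $i$-th inner product is conditionally centred and has range at most $\sqrt2\|\Delta_i\|_2$. Hoeffding's lemma gives $\mathbb Ee^{Q(\Delta)/4}\le1$. Hence $\mathbb E\max_eQ(e-s)\le4\log K$.

Replacing $\hat s$ by its forecaster changes $Q$ by at most $(8+2|\chi|)n\delta$. Full connectivity gives $\mathcal H^2(s,\hat s)\le\sum_i\|\hat s_i-s_i\|_2^2/(8\varepsilon_0n)$. Therefore

$$
8\varepsilon_0R_{n,n}(\mathcal S)\le\frac{4d\log(1+2n|\chi|/\delta)+2}n+(8+2|\chi|)\delta .
$$

Let $n\to\infty$ and then $\delta\to0$. If the model is finite-valued, take $\delta$ below half the smallest gap between its values, and round each forecast to the nearest value. The approximation is then exact, and the last term disappears.

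**Case II: $\dim_\delta\mathcal S=\infty$ for some $\delta$.** We extract thresholds by Hodges' argument [8], as used in [1, 10]. First, for each $N$ there are $s_1,\dots,s_N\in\mathcal S$ and points $z_1,\dots,z_N$ such that

$$
|s_i(z_j)-s_j(z_i)|\ge\delta/4\qquad(i<j). \tag{A.1}
$$

We need the following fact. If the internal nodes of a complete binary tree of depth $d_1+\dots+d_J$ receive $J$ colours, then for some $j$ it contains an embedded complete subtree of depth $d_j$ and colour $j$. Here an embedding preserves left and right descent. The fact is trivial if some $d_j=0$. Otherwise, if the root has colour $j$, apply induction to both children with $d_j$ lowered by one. Either another colour succeeds, or the two subtrees join at the root.

Now take a sufficiently deep tree and any leaf $s_1$. Colour each internal node by the interval of length $\delta/2$ containing $s_1(z)$. Pass to a deep monochromatic subtree, and let $z_1$ be the point at its root. On one side of this root, every leaf has its value at $z_1$ at distance at least $\delta/4$ from the colour interval. Repeating the construction within that side gives (A.1).

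Write $z_i=(x_i,l_i,y_i)$, and fix a control $l^0$. Partition the probability simplex into finitely many small sets, and apply the pigeonhole principle and Ramsey's theorem for pairs. For every $\eta>0$ we obtain arbitrarily long sequences satisfying (A.1), with $x_i=x^*$ and $y_i$ constant, such that

$$
s_i(x^*,l_j,\cdot)\approx\begin{cases}q,&i<j,\\p,&i>j,\end{cases}
\qquad
s_i(x,l^0,\cdot)\approx P(x,\cdot)\quad(x\ne x^*). \tag{A.2}
$$

Here $\approx$ means within $\eta$ in each coordinate. By compactness, the same $x^*,p,q,P$ can serve for all lengths and all $\eta$. Their entries are at least $\varepsilon_0$, and $p\ne q$ by (A.1). Set $P(x^*,\cdot)=p$ and $\chi^*=\{x^*\}$.

Fix $n$, and let $v_1<\dots<v_m$ be the possible controls of the quantile rule in Proposition 2. Put $v_0=0$ and $v_{m+1}=1$. Take a sequence of length $2m+1$ satisfying (A.2).

Define a rule for $\mathcal S$ as follows. Compute the quantile control $v_j$ from the observed states. Play $l_{2j}$ if the current state is $x^*$, and $l^0$ otherwise. For $u\in(v_{j-1},v_j]$, replace $t_u$ by $s_{2j-1}$. By (A.2), each row used in this experiment is within $\eta$ of the corresponding row of $t_u$.

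The quantity (2.2) for the new experiment is at most $4R_n^\star(\mathcal S)$. It is a continuous function of finitely many positive rows, so it tends to $B_n$ as $\eta\to0$. Proposition 2 now gives $R_n^\star(\mathcal S)\ge c_{\mathcal S}/\sqrt n$. ∎

### A.5 Proof of Theorem 4

**Upper bound.** A *marker* specifies a batch and a rank, and designates the control of that rank in that batch. There are $n$ markers. A *plan* is a set of at most $2k+1$ markers, each labelled $-1$, $0$ or $1$. The logarithm of the number of plans is at most $Ck\log(en/k)$.

A plan and a candidate $f$ define weights $w_i$. If the batch of $i$ contains a marker of the plan, set $w_i=0$. Otherwise consider the plan's markers in earlier batches. Let $\lambda^-$ be the label of the nearest one at or below $a_i$, and $\lambda^+$ the label of the nearest one above $a_i$. A missing marker counts as label $0$, and ties are broken in a fixed way. Set

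$$
w_i=\begin{cases}f(a_i),&\lambda^-\lambda^+=-1,\\ \operatorname{sgn}(\lambda^-+\lambda^+),&\text{otherwise.}\end{cases}
$$

These weights are predictable. Let $\Gamma(f)$ be the maximum of $|\sum_iw_i\xi_i^f|$ over all plans. It can be computed at resolution $b$. For the true $f$, (2.3) gives $\mathbb E\Gamma(f)\le C\sqrt{nk\log(en/k)}$.

The cuts of two candidates $f,f'$ divide $[0,1]$ into at most $2k+1$ intervals. In each visited interval, mark one control from the first batch that visits it. Label the marker by the value of $(f-f')/2$ there. Let $w$ be the weights for this plan and $f$. Let $w'$ be the weights for the negated plan and $f'$.

Consider a time $i$ in an unmarked batch. The marker of the interval containing $a_i$ comes from an earlier batch, and it is one of the two nearest markers. If their labels are opposite and nonzero, then $f(a_i)=-f'(a_i)$. Otherwise $w_i$ equals the label of the interval whenever that label is nonzero. In both cases,

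$$
w_i'=-w_i,\qquad w_i(f-f')(a_i)=|f-f'|(a_i).
$$

The marked batches contain at most $(2k+1)b$ times. Hence

$$
2D(f,f')\le2(2k+1)b+\sum_iw_i(\xi_i^{f'}-\xi_i^f)\le2(2k+1)b+\Gamma(f)+\Gamma(f').
$$

Minimizing $\Gamma$ over $\mathcal F_k$ and applying (2.1) gives the upper bound.

**Lower bounds.** Take $r\le k/2$ consecutive half-open dyadic intervals, starting at $0$ and ending before $1$. On each, let $f$ be an independent rescaled draw from one of the one-cut priors of Section 2.1. Set $f=1$ elsewhere. Then $f\in\mathcal F_k$.

Run $r$ consecutive episodes of length $m$, using in episode $j$ the corresponding rescaled rule on the $j$-th interval. Play the control $1$ at any remaining times.

The loss is a sum over episodes. Given its initial state, an episode is independent of the earlier data. The later data depend on it only through its final state. That state equals the initial state times $\prod X_iX_{i+1}$ over the episode, so it can be recovered without the order. The other episodes can therefore be simulated, and any estimator acts on a single episode as a randomized estimator for the one-cut problem.

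First use Proposition 2 with $r=\lfloor k/2\rfloor$ and $m=\lfloor n/r\rfloor\ge2$. The combined rule does not depend on $f$, and each episode contributes at least $c\sqrt m/n$. Thus

$$
R_{n,b}(\mathcal C_k)\ge R_n^\star(\mathcal C_k)\ge c\sqrt{k/n}.
$$

This also covers the term $kb/n$ when $b=1$.

For $b\ge2$, use Proposition 1 with $m=b$ and $r=\min\{\lfloor k/2\rfloor,\lfloor n/b\rfloor\}$. Each episode is one batch and contributes at least $cb/n$. Hence $R_{n,b}(\mathcal C_k)\ge c\min\{1,kb/n\}$. Combining the two lower bounds completes the proof. ∎
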